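# A Short Proof That PMW-Bypass Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

PMW-Bypass is the variant of private multiplicative weights behind Turbo, a cache for differentially-private databases due to Kostopoulou, Tholoniat, Cidon, Geambasu and Lécuyer. Their main theorem bounds how often its histogram is updated. We derive this bound, with the same constants and failure probability, from two short lemmas about one quantity, the *margin* of an update. The key observation is that the factor by which a query's error makes an update more likely is cancelled by the improbability of updating in the wrong direction. The argument needs no case analysis on the update's sign and avoids an invalid probability estimate in the original proof. Two auxiliary claims of the original theorem are false as printed, and we give their sharp replacements.

## 1 Introduction

Imagine an engineer placing a private cache in front of a hospital's records. The cache learns a histogram from noisy answers, each of which costs privacy budget. Analysts choose their queries adaptively, and noise occasionally pushes the histogram away from the data. Before deploying the cache, the engineer wants to know how many times it can be made to change its mind.

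For PMW-Bypass, the answer is the theorem "Convergence of PMW-Bypass" in [1, Appendix A.2]. Over $k$ queries, with probability at least $1-k\rho$, the number of updates is at most

$$
M=\frac{\ln|\mathcal X|}{\eta\left(\tau\alpha-\frac{\ln(1/\rho)}{n\epsilon}-\frac{\eta}{2}\right)},
$$

whenever the denominator is positive and $\tau<1/2$. Here $\mathcal X$ is the data domain, $n$ the database size, $\alpha$ the accuracy target, $\epsilon$ the per-answer privacy cost, $\eta$ the learning rate, and $\tau\alpha$ the threshold for updating outside the PMW branch.

The proof in [1], the only one we know of, expands a normalizing constant once for each sign of the update. It then introduces two auxiliary noise levels and works through four combinations of branch and sign.

We make two contributions. First, we replace these six cases with one second-derivative bound and one tail bound. For $\tau\le3/8$, which includes every numerical value of $\tau$ used in [1], a union bound finishes the proof. Second, we show that the original per-query guarantee fails for $\tau$ near $1/2$, and that one application of Markov's inequality still recovers the update bound in full.

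## 2 Background

**Private multiplicative weights (PMW).** PMW [2] keeps a public estimate $h$ of the data distribution $p$. A *sparse vector* (SV) test compares the noisy error of $h$ on each query with a noisy threshold. If the test fails, PMW releases a noisy answer and tilts $h$ toward it. Convergence is measured by the relative entropy $D(p\|h)=\sum_v p(v)\ln(p(v)/h(v))$, which is nonnegative and initially at most $\ln|\mathcal X|$.

**Bypassing.** Failed tests are expensive. PMW-Bypass [1] lets a heuristic skip the test and release a noisy answer directly. That answer updates $h$ only if it differs from the histogram's estimate by more than $\tau\alpha$.

## 3 Proof Overview

### 3.1 Goals

- **(G1)** *Keep the full bound:* prove the same $M$, with the same probability $1-k\rho$, over the whole parameter range.
- **(G2)** *Allow adaptivity:* let the analyst and the heuristic depend arbitrarily on the past.
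- **(G3)** *Stay elementary:* use no lemma from [1] and no earlier analysis of PMW or SV.

### 3.2 Proof Architecture

An update's margin is the histogram's true error on the query, measured in the direction of the update. It is negative when the update goes the wrong way.

**Deterministic component.** An update with margin $m$ lowers the relative entropy by at least $\eta m-\eta^2/8$ (Lemma A.1).

**Probabilistic component.** Small margins are rare (Lemma A.2). The delicate event is a wrong-way update after a failed test. With Laplace noise of scale $b$, an error $d$ multiplies the chance of failing the test by at most $e^{|d|/b}$. The chance of then going the wrong way is $\frac12e^{-|d|/b}$. The dependence on $d$ cancels.

## 4 Detailed Analysis

### 4.1 Notation

The domain has size $N=|\mathcal X|\ge2$. A query is a map $q:\mathcal X\to[0,1]$, and $q\cdot h=\sum_v q(v)h(v)$. True answers lie in $[0,1]$, so we take $\alpha\in(0,1]$. We fix $\epsilon,\eta>0$ and $0<\tau\le1/2$, and write $b=1/(n\epsilon)$. All noise draws are independent, with Laplace density $e^{-|z|/b}/(2b)$.

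### 4.2 PMW-Bypass

> **Algorithm 1** (PMW-Bypass [1]). Start from the uniform histogram $h=h_0$ and draw threshold noise $X$. For each query $q$, let $d=q\cdot p-q\cdot h$. The heuristic picks a branch, and fresh noises $Y,Z$ are drawn.
>
> - **PMW branch.** If $|d|+Y<\alpha/2+X$, the test passes: answer $q\cdot h$. Otherwise answer $q\cdot p+Z$, update, and redraw $X$.
> - **Bypass branch.** Answer $q\cdot p+Z$. Update if $|d+Z|>\tau\alpha$.
>
> To update, set $s=\operatorname{sign}(d+Z)$, multiply each $h(v)$ by $e^{s\eta q(v)}$, and renormalize.

We omit the privacy accountant, which can only end the run early.

**Guarantees.** Theorem A.3 follows the five parts of the original theorem. It proves all of that theorem's update bounds, with a failure probability made explicit where [1] says only "w.h.p." Two auxiliary claims cannot be kept as printed.

- Part 1 of the original asserts a drop in relative entropy with failure probability $\rho$. This holds for $\tau\le3/8$ but can fail near $1/2$. We prove the best possible probability for every $\tau$ and $\rho$ (§4.3).
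- Part 3 remarks that $\rho=e^{-\tau n\alpha\epsilon/2}$ is at most the accuracy failure probability $\beta$. Under the calibration $\epsilon=4\ln(1/\beta)/(n\alpha)$ of [1], its value is $\beta^{2\tau}$, which exceeds $\beta$ for $\tau<1/2$.

When parts 4 and 5 of the original repeat the theorem's hypothesis, they drop an $\alpha$ from a denominator. We treat this as a misprint and restore it.

### 4.3 Example

Let $\mathcal X=\{0,1\}$ and $p=h_0$, and let the first query be $q(v)=v$. The relative entropy is zero, so any update increases it. Part 1 must therefore be read as bounding the chance that a query causes a bad update, without conditioning on an update occurring.

Since $d=0$, that chance is $e^{-\tau\alpha/b}$ in the Bypass branch and $g(\alpha/(2b))$ in the PMW branch, where $g(u)=(\frac12+\frac u4)e^{-u}$ (§A.1). The choice $b=\eta=\alpha/20$, $\tau=0.49$, $\rho=e^{-9}$ satisfies the original hypothesis, yet $g(10)=3e^{-10}>\rho$.

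More generally, fix $\tau$ and $\rho$, and let $\tau\alpha/b\downarrow\ln(1/\rho)$, with $\eta$ small enough to preserve the hypothesis. The larger of the two chances tends to

$$
\bar\rho=\max\left\{\rho,\ g\!\left(\frac{\ln(1/\rho)}{2\tau}\right)\right\}.
$$

This is exactly the bound in part 1 of Theorem A.3.

## 5 Discussion

**The gap in the original proof.** The argument in [1] takes three Laplace variables to be simultaneously below $\gamma b$ in magnitude with probability $1-e^{-3\gamma}$. For independent variables the probability is $(1-e^{-\gamma})^3$. The routine repair bounds each variable by $b\ln(3/\rho)$. It yields a margin of only $\alpha/2-2b\ln(3/\rho)$ in the PMW branch, and it needs $3b\ln(3/\rho)<\alpha/2$ to exclude wrong-way updates. It therefore does not give $M$ over the stated range.

**Warm-start.** We use the initial histogram only through $D(p\|h_0)\le\ln N$. If $h_0\ge1/(\lambda N)$ pointwise, with $\lambda\ge1$, the same proof works with $\ln(\lambda N)$ in place of $\ln N$.

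**Scope.** Privacy, accuracy and the tree-structured cache have separate theorems in [1], which we neither use nor reprove.

## 6 Related Work

**Analyses of PMW.** The algorithm and the bound are from Turbo [1], the closest work to ours. The relative-entropy argument for PMW is due to Hardt and Rothblum [2]. Gupta, Roth and Ullman [3] separate the update rule's analysis from the noise analysis. These treatments, like a recent variance-adaptive one [4], argue on an event where the noise is small enough for every update to be correct. We instead bound the distribution of the margin, negative values included. We have not seen Lemma A.2, or the first-moment argument built on it, in earlier work.

**Borrowed tools.** Lemma A.1 is not new: it is Hoeffding's lemma [5] in its usual role for exponential weights [6]. The shift property of Laplace noise comes from [7] and drives the privacy proofs for SV [8]. Charging updates for their shortfall from a target margin follows Freund and Schapire's analysis of the perceptron [9].

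## 7 Conclusion

PMW-Bypass converges because each update consumes relative entropy according to its margin, and small margins are rare. Tracking the margin proves the original update bound without cases on the sign, and it determines the exact per-query failure probability.

## A Theorems and proofs

### A.1 Notation

- The *margin* of an update is $m=sd\in[-1,1]$. We write $U$ for the number of updates in a run of at most $k$ queries.
- The *history* at a query consists of the analyst's and heuristic's coins, all earlier queries, branches, test outcomes and answers, and the current query and branch. It determines $h$ and $d$, but not $X$.
- For independent Laplace $X,Y$, the variable $(Y-X)/b$ has density $\frac14\int e^{-|y|-|u-y|}\,dy=\frac14(1+|u|)e^{-|u|}$. Hence, for $u\ge0$,
$$g(u):=\Pr[Y-X\ge bu]=\left(\tfrac12+\tfrac u4\right)e^{-u}.$$
- Let $F_\tau(t)=\max\{e^{-t},\,g(t/(2\tau))\}$, which is nondecreasing in $\tau$. Since $g(u)\le(1+u/4)e^{-u}\le e^{-3u/4}$,
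$$F_\tau(t)\le(1+t/4)e^{-t}\ \text{ for }\tau\le\tfrac12,\qquad F_\tau(t)=e^{-t}\ \text{ for }\tau\le\tfrac38.\tag{1}$$

We also use Chebyshev's association inequality: if bounded functions $\varphi$ and $w$ are nonincreasing and nondecreasing respectively, then $\mathbb E[\varphi(X)w(X)]\le\mathbb E\varphi(X)\,\mathbb Ew(X)$.

### A.2 PMW-Bypass

**Lemma A.1** (Margins consume entropy). *An update from $h$ to $h'$ with rate $\eta$ and margin $m$ satisfies $D(p\|h')-D(p\|h)\le-\eta m+\eta^2/8$. Consequently, if update $i$ has rate $\eta_i$ and margin $m_i$,*

$$
\sum_{i=1}^U\eta_i(m_i-\eta_i/8)\le\ln N.\tag{2}
$$

*Proof.* Let $h_\lambda\propto he^{\lambda sq}$ and

$$
f(\lambda)=D(p\|h_\lambda)-D(p\|h)=\ln\sum_vh(v)e^{\lambda sq(v)}-\lambda s\,q\cdot p.
$$

Then $f(0)=0$, $f'(0)=-m$ and $f''(\lambda)=\operatorname{Var}_{h_\lambda}(q)\le1/4$, so Taylor's theorem gives the first claim. Summing gives (2), because the relative entropy starts at most $\ln N$ and stays nonnegative. ∎

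**Lemma A.2** (Small margins are rare). *Let $0\le t\le\tau\alpha/b$. Given the history, a query causes an update with margin at most $\tau\alpha-bt$ with probability at most $F_\tau(t)$.*

*Proof.* Put $x=\tau\alpha-bt\ge0$. A Bypass update has $m+sZ>\tau\alpha$. So $m\le x$ forces $|Z|>bt$, which has probability $e^{-t}$.

In the PMW branch, condition also on $X$. We claim the probability is at most

$$
\varphi(X):=\Pr\nolimits_Y[\,Y\ge\alpha/2+X-x\,].
$$

If $|d|\le x$, this already bounds the chance that the test fails. If $|d|>x$, then $Z$ must in addition reverse the sign of $d$, which happens independently with probability $\frac12e^{-|d|/b}$. Shifting a Laplace density by $|d|$ multiplies it by at most $e^{|d|/b}$, so

$$
\tfrac12e^{-|d|/b}\Pr\nolimits_Y[\,Y\ge\alpha/2+X-|d|\,]\le\tfrac12\Pr\nolimits_Y[\,Y\ge\alpha/2+X\,]\le\varphi(X).
$$

It remains to average over $X$. The current $X$ has affected the history only through passed tests, say with errors $d_j$. The history's likelihood is thus proportional to $w(X)=\prod_j\Pr_Y[\,|d_j|+Y<\alpha/2+X\,]$, which is nondecreasing, while $\varphi$ is nonincreasing. By Bayes' rule and Chebyshev's association inequality,

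$$
\mathbb E[\varphi(X)\mid\text{history}]=\frac{\mathbb E[\varphi w]}{\mathbb Ew}\le\mathbb E\varphi=g\!\left(\frac{\alpha/2-x}{b}\right)\le g\!\left(\frac t{2\tau}\right).
$$

Here the unconditional expectations are over a fresh Laplace $X$, and the last step uses $\alpha/2-x\ge\alpha/2-x/(2\tau)=bt/(2\tau)$. ∎

**Theorem A.3** (Convergence of PMW-Bypass). *Let $\rho\in(0,1)$ and suppose that*

$$
\frac\eta{2\alpha}+\frac{\ln(1/\rho)}{n\epsilon\alpha}<\tau\le\frac12.
$$

*Write $L=\ln(1/\rho)$ and $\theta=\tau\alpha-bL>\eta/2$, so that $M=\ln N/(\eta(\theta-\eta/2))$. Let $\bar\rho=F_\tau(L)$. By (1), $\bar\rho=\rho$ for $\tau\le3/8$, and $\bar\rho\le(1+L/4)\rho$ always. Then:*

1. *Given the history, a query has probability at most $\bar\rho$ of causing an update that violates $D(p\|h')-D(p\|h)\le-\eta\theta+\eta^2/2$.*
2. *With probability at least $1-k\rho$, we have $U\le M$. Vanilla PMW satisfies this bound with $\tau=1/2$.*
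3. *For $\rho=e^{-\tau n\alpha\epsilon/2}$, the hypothesis reads $\eta/\alpha<\tau\le1/2$, and $M=\dfrac{\ln N}{\eta(\tau\alpha-\eta)/2}$.*
4. *For $\eta=\alpha/8$, $\tau=1/4$ and $n\ge8L/(\alpha\epsilon)$, the hypothesis holds and $M\le128\ln N/\alpha^2$.*
5. *Suppose update $i$ uses its own parameters $(\eta_i,\tau_i)$, each pair satisfying the hypothesis, and define $\bar\rho$ with $\tau=\sup_i\tau_i$. With probability at least $1-k\bar\rho$,*
$$U\le\sup\Big\{u\ge1:\ \sum_{i=1}^u\eta_i(\tau_i\alpha-bL-\eta_i/2)\le\ln N\Big\}.$$

*Proof.* **Parts 1 and 5.** By Lemma A.2 at $t=L$, a query causes an update with $m\le\theta$ with probability at most $\bar\rho$. Every other update satisfies the inequality in part 1, by Lemma A.1.

Apply the same bound to each query with the parameters then in force. By a union bound, with probability at least $1-k\bar\rho$ all margins satisfy $m_i>\tau_i\alpha-bL$. Substituting into (2) gives part 5. It also gives part 2 whenever $\tau\le3/8$.

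**Part 2, for all $\tau\le1/2$.** Since $\eta(\theta-\eta/2)\le\theta^2/2\le1/8$, we have $M\ge8\ln2>5$. There is nothing to prove if $k\le5$ or $k\rho\ge1$, so assume $L>\ln6>5/3$.

Give each query a *shortfall*, equal to $\max\{\theta-m,0\}$ if it causes an update and $0$ otherwise. Let $S$ be the total shortfall. By (2), $U(\theta-\eta/8)-S\le M(\theta-\eta/2)$. Hence

$$
U>M\ \Longrightarrow\ \theta S>\tfrac38\,\theta\eta M>\tfrac38\ln2>\tfrac14.\tag{3}
$$

One query's expected shortfall is $\int_{-1}^{\theta}\Pr[\text{update with }m\le x]\,dx$. Bound the integrand by Lemma A.2 and (1), using its value at $x=0$ on $[-1,0]$. With $T=\tau\alpha/b=L+\theta/b$,

$$
\frac{\mathbb ES}{k}\le\Big(1+\frac T4\Big)e^{-T}+b\int_L^\infty\Big(1+\frac t4\Big)e^{-t}\,dt
=\rho\Big[\Big(1+\frac T4\Big)e^{-\theta/b}+\frac{b(5+L)}4\Big]
\le\rho\big[Te^{-\theta/b}+bL\big],
$$

where the last step uses $T>L>5/3$. Now $\theta Te^{-\theta/b}=\tau\alpha\,(\theta/b)e^{-\theta/b}\le1/(2e)$. Also $\theta\cdot bL\le1/16$, because $\theta+bL\le1/2$. Therefore

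$$
\mathbb E[\theta S]\le\Big(\frac1{2e}+\frac1{16}\Big)k\rho<\frac{k\rho}4.
$$

By (3) and Markov's inequality, $\Pr[U>M]\le k\rho$. Vanilla PMW never bypasses, so its run does not depend on $\tau$ and we may take $\tau=1/2$.

**Parts 3 and 4.** These are substitutions into $M$. In part 3, $\theta=\tau\alpha/2$. In part 4, $bL\le\alpha/8$, so $\theta-\eta/2\ge\alpha/16$. ∎
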